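# Optimal Exponents for Approximating a Single Component of the Solution to a Sparse Contractive Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of estimating one component of the solution to $x=Gx+z$ within $\epsilon\|x\|_2$. The matrix $G$ is real and possibly nonsymmetric, has at most $d\ge2$ nonzero entries per row, and obeys a known bound $\|G\|_2\le\gamma<1$. Ozdaglar, Shah and Yu gave a synchronous algorithm of cost $O(\epsilon^{-\alpha})$, where $\alpha=\ln d/\ln(1/\gamma)$, along with weaker guarantees for asynchronous execution. We give a randomized algorithm whose expected cost has exponent $\max\{\alpha/2,\,2\alpha/(\alpha+2)\}$. The guarantee holds for every asynchronous order of tasks and needs no condition on $|G|$. If the columns of $G$ are also $d$-sparse and can be read, a second algorithm attains exponent $\max\{\alpha/3,\,2\alpha/(\alpha+2)\}$. For every fixed $d$ and $\gamma$, as $\epsilon\to0$, we prove that each exponent is optimal in the worst case among all randomized algorithms with the same access. We also prove that $\alpha$ is optimal among deterministic algorithms.

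## 1 Introduction

Suppose that you run a small factory and want to forecast your orders. In an input–output model, the production levels of all firms solve $x=Gx+z$, where $z$ is consumer demand and $G_{uv}$ is the amount that firm $v$ buys from firm $u$ per unit of its own output. You care about one entry of $x$, and you learn about the economy one firm at a time. Asking a firm about its customers reveals a row of $G$, and asking about its suppliers reveals a column. How many firms must you contact, and does the second kind of question help?

Ozdaglar, Shah and Yu [1] showed that if $G$ is sparse and contracts the Euclidean norm, the answer does not depend on the size of the system. They left open whether their rate is optimal. We improve the rate for all values of the parameters and determine the best possible exponent.

### 1.1 Problem Statement and Notation

Fix an integer $d\ge2$ and $\gamma,\epsilon\in(0,1)$. An *instance* $(G,z,i)$ consists of a matrix $G\in\mathbb R^{n\times n}$ with $\|G\|_2\le\gamma$ and at most $d$ nonzeros per row, a vector $z\in\mathbb R^n$, and an index $i$. Let $x=(I-G)^{-1}z$. An algorithm knows $n,d,\gamma,\epsilon$ and $i$. It is *correct* if on every instance, with probability at least $2/3$, it returns $\hat x_i$ satisfying
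$$|\hat x_i-x_i|\le\epsilon\|x\|_2 .$$

In the **row model**, a query at a coordinate $u$ returns $z_u$ and row $u$ of $G$. This is what an update task of [1] reads. In the **two-sided model**, each column also has at most $d$ nonzeros, and the query returns column $u$ as well. Queries may be adaptive and may name any coordinate.

Let $Q_{\rm row}(\epsilon)$ and $Q_{\rm two}(\epsilon)$ be the least worst-case numbers of queries of a correct algorithm in the two models, over all dimensions $n$. Let $Q_{\rm det}(\epsilon)$ be the same quantity for deterministic algorithms. Our statements about $Q_{\rm det}$ hold in either model.

| Symbol | Meaning |
|---|---|
| $\alpha$ | $\ln d/\ln(1/\gamma)$ |
| $\theta_p$ | $\max\{\alpha/p,\ 2\alpha/(\alpha+2)\}$, for $p=2,3$ |
| $\eta$ | $\epsilon/2$ |
| $L$ | the truncation depth $\lceil\ln\eta/\ln\gamma\rceil$ |
| $\tilde G$ | the entrywise absolute value of $G$ |
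| $N_u$ | $\{v:G_{uv}\ne0\}$ |
| $y_k$ | the exact residual $(G^\top)^ke_i$ |

### 1.2 Contributions and Summary of Results

**Theorem 1.1.** *For every fixed $d\ge2$ and $\gamma\in(0,1)$, as $\epsilon\to0$,*
$$Q_{\rm det}(\epsilon)=\Theta(\epsilon^{-\alpha}),\qquad Q_{\rm row}(\epsilon)=\epsilon^{-\theta_2+o(1)},\qquad Q_{\rm two}(\epsilon)=\epsilon^{-\theta_3+o(1)}.$$

The deterministic upper bound is from [1]. We prove the other five bounds. The table compares the algorithms.

| Result | Order of tasks | Further assumption | Exponent of $1/\epsilon$ |
|---|---|---|---|
| [1, Cor. 5.2] | synchronous | none | $\alpha$ |
| [1, Cor. 6.4] | breadth first | $\lVert\tilde G\rVert_2<1$ | $\ln d/\ln(1/\lVert\tilde G\rVert_2)$ |
| [1, Thm. 6.6] | random | none | $d/(1-\gamma)$ |
| Theorem 5.2 | arbitrary | none | $\theta_2$ |
| Theorem 5.3 | one barrier | two-sided model | $\theta_3$ |

For $d=10$ and $\gamma=0.85$, the synchronous and random-order exponents of [1] are about $14.2$ and $66.7$. Ours are about $7.1$ and $4.7$.

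**Algorithms.** The first algorithm rounds residuals at random, and its exponent $\theta_2$ is always smaller than $\alpha$. The second samples coordinates in proportion to their squared residuals. Two-sided access lowers the optimal exponent exactly when $\gamma\sqrt d>1$.

**Asynchronous Implementation.** Once its random seeds are fixed, the first algorithm returns the same value under every schedule. Its bounds therefore hold even against a scheduler that sees the seeds. For arbitrary orders, [1] proves convergence under the additional condition that the spectral radius satisfies $\rho(\tilde G)<1$. Unlike the algorithms of [1], ours take $\gamma$ as an input.

**Lower Bounds.** The lower bounds hold for every $d\ge2$ and allow unlimited computation between queries. The hard matrices are nonsymmetric, and those giving $\alpha/2$ and $\alpha/3$ have entries of both signs. We do not claim optimality within the symmetric or nonnegative subclasses.

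### 1.3 Related Work

**Asynchronous distributed algorithms.** The condition $\rho(\tilde G)<1$ is the classical criterion for linear iterations to converge under arbitrary schedules [2]. We avoid it by tagging each task with a level. Our order independence is an instance of the abelian property of chip-firing and rotor-router networks [3], [4].

**Local algorithms.** The Ulam–von Neumann method [5] samples walks. Under our assumptions its standard variance bound gives exponent $\max\{\alpha,2\}$. Andoni, Krauthgamer and Pogrow [6] and Kwok, Wei and Yang [7] give sublinear solvers for diagonally dominant systems. The former also prove a lower bound for positive definite systems with error measured in $\|x\|_\infty$.

Level-by-level randomized pushes were developed for PageRank by Wang et al. [8]. Weare and Webber [9] analyze randomly sparsified Richardson iteration under 1-norm contraction conditions. For scaled stochastic matrices, their rate already corresponds to the exponent $2\alpha/(\alpha+2)$.

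Work on simulating quantum algorithms does use spectral norm assumptions. There, an entry of a product of $t$ sparse matrices with a vector is evaluated at cost about $d^t$ [10], [11]. For an entry of a function of approximate degree $D$ of a Hermitian matrix, Montanaro and Shao [12] prove the bounds $O(d^{D-1})$ and $\tilde\Omega((d/2)^{(D-1)/6})$.

**Relationships to our results.** Random rounding comes from the line of work in [8], [9]. We analyze it under a spectral norm bound and make it independent of the schedule. Our second algorithm draws on bidirectional estimation [13], on sampling through amplitude evaluations [14], and on the inner product estimator used in [10].

The two-sided lower bound adapts the glued trees and random embedding argument of Childs et al. [15]. See also [16] for oracle lower bounds for linear systems. Our sparse orthogonal matrices use the standard anticommuting family that underlies Huang's signed hypercube [17]. The row lower bound uses a separate construction, which we analyze by a switching argument.

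## 2 Distributed Computation Model

We use the model of [1], in which workers with constant memory take tasks from a queue and share a distributed file system (DFS). Arithmetic on real numbers is exact. An ADD to a stored number is atomic and reports the old and new values. Operations of different tasks may interleave in any way, provided each task is eventually completed exactly once. A stored number is created when it is first used, so there is no initialization cost that depends on $n$.

## 3 Algorithm Intuition

For every $h\ge0$,
$$\textstyle\sum_{k<h}G^kz=x-G^hx. \tag{1}$$
Hence $\sum_{k<L}z^\top y_k$ is within $\eta\|x\|_2$ of $x_i$. The vector $y_k$ may have $d^k$ nonzero entries, which accounts for the cost $\epsilon^{-\alpha}$.

Each row of $G$ has 2-norm at most $\gamma$, and so has 1-norm at most $\gamma\sqrt d$. Rounding $y_k$ without bias to multiples of $\tau$ thus leaves at most $(\gamma\sqrt d)^k/\tau$ nonzeros in expectation. The vector of rounding errors can be long. However, it affects the estimate only through an inner product with a fixed vector of norm $O(\|x\|_2)$, and this has standard deviation $O(\tau\|x\|_2)$. We can therefore take $\tau$ close to $\epsilon$.

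The next lemma turns such level-by-level costs into exponents. Put $H_t=(\gamma^t/\eta)^2$, and note that $H_t\ge1$ for $t<L$.

**Lemma 3.1.** *For integers $0\le t<L$ and $p\in\{2,3\}$, we have $\min\{d^t,\ d^{t/p}H_t^{1-1/p}\}\le\eta^{-\theta_p}$.*

*Proof.* Define real numbers $t_0\le t_1$ by $d^{t_0}=H_{t_0}$ and $H_{t_1}=1$. Then $d^{t_0}=\eta^{-2\alpha/(\alpha+2)}$, $d^{t_1}=\eta^{-\alpha}$ and $t<t_1$. For $t\le t_0$, the first term is at most $d^{t_0}$. On $[t_0,t_1]$, the second term is an exponential function of $t$ with endpoint values $d^{t_0}$ and $d^{t_1/p}$. ∎

## 4 Asynchronous Updates

### 4.1 Individual Update Tasks

Given a failure probability $\delta\in(0,1)$, set
$$\tau=\frac{\eta}{2\sqrt{L\ln(2/\delta)}}.$$
For each level $1\le k<L$, coordinate $v$ and sign $\sigma\in\{\pm1\}$, the DFS holds a counter $C_k(v,\sigma)$. Its initial value is an independent seed $\zeta_k(v,\sigma)$, uniform in $[0,1)$.

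A task is a triple $(k,u,w)$ of a level, a coordinate and a signed weight. We start with $\hat x_i=0$ and the single task $(0,i,1)$. The task $(k,u,w)$ performs two steps.

1. ADD $wz_u$ to $\hat x_i$.
2. If $k<L-1$, then for each $v\in N_u$, let $\sigma=\operatorname{sgn}(wG_{uv})$ and ADD $|wG_{uv}|/\tau$ to $C_{k+1}(v,\sigma)$. If this raises the integer part of the counter by $h\ge1$, enqueue $(k+1,v,\sigma h\tau)$.

The algorithm ends when all tasks are complete. We call it *rounded push*. Each task makes one query and $O(d)$ DFS accesses. Keeping the two signs in separate counters makes every counter monotone, so a scheduler cannot create extra work by moving a counter back and forth across an integer.

### 4.2 Updates with Column Access

In the two-sided model we estimate each term $(G^tz)_i$, $t<L$, independently and add the results. If $d^t\le H_t$, we compute the term exactly. Otherwise let
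$$h=\left\lfloor\tfrac13\log_d(d^t/H_t)\right\rfloor,\qquad a=t-2h,$$
and compute and store $y_a$. For $j\ge a$, entries can then be evaluated by the recursion $y_{j+1}(v)=\sum_uG_{uv}y_j(u)$, which reads columns and stops at the stored vector.

The estimate is the average of $\lceil24Ld^hH_t\rceil$ independent *filtered walks*. In the steps below, all unassigned probability, including a rejection, makes the walk stop and return $0$.

1. Start at $u$ with probability $y_a(u)^2/\gamma^{2a}$.
2. For $j=a,\dots,a+h-1$, from the current coordinate $u$ propose $v$ with probability $G_{uv}^2/\gamma^2$. Move to $v$ with probability
$$\frac{y_{j+1}(v)^2}{d\sum_{u'}G_{u'v}^2\,y_j(u')^2}. \tag{2}$$
3. At the final coordinate $v$, compute $(G^hz)_v$ exactly and return $\gamma^{2(a+h)}d^h(G^hz)_v/y_{a+h}(v)$.

The cost of a step grows by a factor $d$ per level, while the bound on the probability of reaching it falls by the same factor. Once the vectors $y_a$ are stored, the walks can run in any order.

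## 5 Asynchronous Analysis

For rounded push, let $Y_k(v,\sigma)$ be the total absolute weight of all tasks with level $k$, coordinate $v$ and sign $\sigma$. For $k\ge1$ define
$$I_k(v,\sigma)=\sum_{u:\,G_{uv}\ne0}|G_{uv}|\;Y_{k-1}(u,\sigma\operatorname{sgn}G_{uv}).$$

**Lemma 5.1 (Invariant).** *Under every schedule, rounded push terminates, and for $1\le k<L$,*
$$Y_k(v,\sigma)=\tau\left\lfloor\zeta_k(v,\sigma)+I_k(v,\sigma)/\tau\right\rfloor .$$
*In particular, all $Y_k$ and the output are determined by the instance and the seeds.*

*Proof.* A task creates at most $d$ tasks, all of the next level, so the algorithm terminates. The total amount added to $C_k(v,\sigma)$ is $I_k(v,\sigma)/\tau$. The integer part of this counter starts at zero, and its increments telescope to give the formula. Induction on $k$ now determines every $Y_k$. The output is $\sum_{k,v,\sigma}\sigma Y_k(v,\sigma)z_v$. ∎

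**Theorem 5.2.** *In the row model, with probability at least $1-\delta$, rounded push satisfies $|\hat x_i-x_i|\le\epsilon\|x\|_2$ under all schedules. The maximum number of tasks over all schedules has expectation at most*
$$\sum_{k<L}\min\Big\{d^k,\ \frac{(\tilde G^k\mathbf 1)_i}{\tau}\Big\}\ \le\ 2L^{3/2}\sqrt{\ln(2/\delta)}\;(2/\epsilon)^{\theta_2}.$$

Pending tasks with the same level, coordinate and sign may be merged without changing any $Y_k$. If this is done and the levels are served in order, there are also at most $2nL$ tasks, in line with the dimension-dependent bound of [1].

**Theorem 5.3.** *In the two-sided model, the filtered walk estimate satisfies $|\hat x_i-x_i|\le\epsilon\|x\|_2$ with probability at least $5/6$. Its expected number of queries is*
$$O\big(L(d^2+L^2)\,(2/\epsilon)^{\theta_3}\big),$$
*with an absolute implied constant.*

Take $\delta=1/6$, and abort either algorithm at six times its bound on the expected cost. By Markov's inequality it remains correct. This gives the randomized upper bounds in Theorem 1.1.

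## 6 Lower Bounds

Call an instance *$\epsilon$-visible* if $|x_i|>\epsilon\|z\|_2/(1-\gamma)$.

**Lemma 6.1.** *If $(G,z,i)$ is $\epsilon$-visible, then a correct algorithm run on $(G,0,i)$ queries the support of $z$ with probability at least $1/3$.*

*Proof.* On $(G,0,i)$ the only valid output is $0$. On $(G,z,i)$ that output is invalid, because $\|x\|_2\le\|z\|_2/(1-\gamma)$. With the same random choices, the two runs agree until the support of $z$ is queried. ∎

All our hard matrices are *layered*. The coordinates are divided into layers $0,\dots,t$, and nonzero entries lead only from one layer to the next. The index $i$ lies in layer $0$, and $z$ is supported on layer $t$. Then $x_i=(G^tz)_i$, and $\|G\|_2$ is the largest norm of a submatrix joining consecutive layers.

**Theorem 6.2.** *For fixed $d,\gamma$, deterministic algorithms need $\Omega(\epsilon^{-\alpha})$ queries and randomized algorithms need $\Omega(\epsilon^{-2\alpha/(\alpha+2)})$ queries, in both models.*

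*Proof.* Take a complete $d$-ary tree of depth $t$ rooted at $i$, with edges of weight $\gamma/\sqrt d$ directed away from the root. Then $\|G\|_2=\gamma$. If $z$ is the indicator of a set $S$ of leaves, then $x_i/\|z\|_2=\gamma^t\sqrt{|S|/d^t}$.

Suppose a deterministic algorithm makes fewer than $d^t/2$ queries on $(G,0,i)$, and let $S$ be the set of unqueried leaves. This contradicts Lemma 6.1 whenever $(1-\gamma)\gamma^t/\sqrt2>\epsilon$.

For a randomized algorithm, take $|S|=1$. If $(1-\gamma)(\gamma/\sqrt d)^t>\epsilon$, each leaf must be queried with probability at least $1/3$, so $d^t/3$ queries are needed. In both cases, choose the largest admissible $t$. ∎

**Theorem 6.3.** *For fixed $d,\gamma$, we have $Q_{\rm row}(\epsilon)\ge\epsilon^{-\alpha/2+o(1)}$.*

**Theorem 6.4.** *For fixed $d,\gamma$, we have $Q_{\rm two}(\epsilon)\ge\epsilon^{-\alpha/3+o(1)}$.*

These complete Theorem 1.1. In both constructions, the residual spreads out and then refocuses on a small hidden set. The following matrices let it do so with little loss of norm.

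**Lemma 6.5.** *Let $c=2^{-d/2-2}$. For every $R\ge1$ there are an integer $m\in[d^R,2^{d+2}d^R]$ and orthogonal $m\times m$ matrices $V_1,\dots,V_R$, each with $d$ nonzeros per row and column, such that every row of $U=V_1\cdots V_R$ has 1-norm at least $c\sqrt m$.*

## 7 Future Directions

When the tree bound determines the exponent, our upper and lower bounds differ by a polylogarithmic factor. Otherwise they differ by a subpolynomial factor, which we have not determined. It would also be useful to find the exponents for nonnegative matrices, such as those defining network centralities, and to remove the barrier from the two-sided algorithm.

## 8 Proof of Theorems 5.2 and 5.3

*Proof of Theorem 5.2.* By Lemma 5.1, given the seeds of lower levels, the differences $Y_k(v,\sigma)-I_k(v,\sigma)$ are independent. Each has mean zero and lies in an interval of length $\tau$. Put
$$r_k(v)=\sum_\sigma\sigma Y_k(v,\sigma),\qquad \xi_k(v)=\sum_\sigma\sigma\big(Y_k(v,\sigma)-I_k(v,\sigma)\big).$$
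Then $r_0=e_i$, $r_k=G^\top r_{k-1}+\xi_k$ and $\hat x_i=\sum_{k<L}z^\top r_k$. Unrolling the recursion and using (1),
$$\hat x_i-x_i=-(G^Lx)_i+\sum_{k=1}^{L-1}\xi_k^\top(x-G^{L-k}x).$$

The first term has absolute value at most $\eta\|x\|_2$. The sum is a martingale with one increment for each $(k,v,\sigma)$. Since $\|x-G^{L-k}x\|_2\le2\|x\|_2$, the squared lengths of the ranges of its increments add up to at most $8L\tau^2\|x\|_2^2$. By the Azuma–Hoeffding inequality, it exceeds $\eta\|x\|_2$ in absolute value with probability at most
$$2\exp\big(-2\eta^2/(8L\tau^2)\big)=\delta .$$

Every task has absolute weight at least $\tau$. So under any schedule, level $k$ has at most $\min\{d^k,\sum_{v,\sigma}Y_k(v,\sigma)/\tau\}$ tasks. The rounding is unbiased, so
$$\mathbb E\sum_{v,\sigma}Y_k(v,\sigma)=(\tilde G^k\mathbf 1)_i\le(\gamma\sqrt d)^k .$$
This proves the first cost bound. The second follows from Lemma 3.1 with $p=2$, since $(\gamma\sqrt d)^k/\tau=2\sqrt{L\ln(2/\delta)}\,d^{k/2}H_k^{1/2}$. ∎

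*Proof of Theorem 5.3.* Fix $t$ with $d^t>H_t$. The walk is well defined. Indeed, $\|y_a\|_2\le\gamma^a$, the rows of $G$ have norm at most $\gamma$, and (2) is at most one by Cauchy–Schwarz and column sparsity. The denominator in (2) is positive because the current coordinate contributes to it.

We claim that for $a\le j\le a+h$,
$$\mathbb P(\text{the walk is at }v\text{ at level }j)=\frac{y_j(v)^2}{\gamma^{2j}d^{\,j-a}}. \tag{3}$$
This holds for $j=a$. If it holds for $j$, then $v$ is proposed with probability $\sum_uG_{uv}^2y_j(u)^2/(\gamma^{2j+2}d^{\,j-a})$. Multiplying by (2) gives the claim for $j+1$.

By (3), the returned value has mean $y_{a+h}^\top G^hz=(G^tz)_i$. Since $\|z\|_2\le2\|x\|_2$, its second moment is at most
$$\gamma^{2(a+h)}d^h\|G^hz\|_2^2\le4\gamma^{2t}d^h\|x\|_2^2 .$$
The average therefore has variance at most $\eta^2\|x\|_2^2/(6L)$. Summing over $t$ and applying Chebyshev's inequality, the sampling error exceeds $\eta\|x\|_2$ with probability at most $1/6$. Truncation adds at most $\eta\|x\|_2$.

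The step from level $j$ makes $O(d^{\,j-a})$ queries, and by (3) it is reached with probability at most $d^{-(j-a)}$. The final evaluation makes $O(d^h)$ queries and is reached with probability at most $d^{-h}$. So a walk makes $O(L)$ queries in expectation. Including the computation of $y_a$, the term $t$ costs
$$O(d^a+L^2d^hH_t)=O\big((d^2+L^2)\,d^{t/3}H_t^{2/3}\big).$$
A term with $d^t\le H_t$ costs $O(d^t)$. In both cases the cost is $O(d^2+L^2)$ times the minimum in Lemma 3.1 with $p=3$. Summing over $t<L$ finishes the proof. ∎

## 9 Proof of Theorem 6.3

### 9.1 Common Setup

This subsection is also used in Section 10. Take $m$ and $U$ from Lemma 6.5. A *block* consists of $R+1$ layers of $m$ coordinates, joined by $\gamma V_1,\dots,\gamma V_R$. Its first layer holds its *inputs* and its last layer holds its *outputs*. The walks from input $u$ to output $o$ have total weight $\gamma^RU_{uo}$.

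Blocks are arranged in *stages*. A *wire* is an entry of $G$ leading from an output of a block to an input of a block in the next stage. We set $\operatorname{sgn}0=1$. Asymptotic notation refers to $R\to\infty$, with $d$, $\gamma$ and an integer parameter $s\ge4$ fixed.

We use two observations.

**(A)** Suppose a random triple $(G,z,i)$ is an $\epsilon$-visible instance with probability at least $\beta$. Suppose also that every deterministic procedure making $q$ queries to $(G,0,i)$ meets the support of $z$ with probability less than $\beta/3$. Then a correct algorithm needs more than $q$ queries. This follows by averaging Lemma 6.1, with runs on triples that are not instances cut off after $q$ queries.

**(B)** Suppose $m^A$ queries are needed at accuracy $\epsilon_R=m^{-B+o(1)}$ for all large $R$. Then $\epsilon^{-A/B+o(1)}$ queries are needed as $\epsilon\to0$. This holds because query complexity is monotone in $\epsilon$ and $\ln m=R\ln d+O(1)$.

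### 9.2 The Instance

Let $M=m^{s+2}$, $q=m^{s-2}$ and $\Lambda=\lceil\ln m\rceil$. There are $s$ stages of $M$ blocks. In stage 1 we keep only the outputs. These $Mm$ coordinates are identified with distinct leaves of a complete $d$-ary tree with root $i$, depth $a=\lceil\log_d(Mm)\rceil$ and edge weights $\gamma/\sqrt d$.

The hidden state $\omega$ is chosen uniformly. It specifies a set of $Mm^{-j}$ *marked* blocks in each stage $j$, and an output $f_B\in[m]$ of each block $B$, called its *focus*.

One wire leaves each output in each stage $j<s$. The wire is *active* if it leaves the focus of a marked block, and *passive* otherwise. Given $\omega$, the wires are independent:

- A passive wire ends at a uniform input of a uniform block of stage $j+1$, and has an independent uniform sign.
- An active wire ends at a uniform input $u$ of a uniform marked block $B$ of stage $j+1$, and has sign $\operatorname{sgn}U_{u f_B}$.

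The weight of a wire is its sign times $\gamma/\sqrt\Lambda$. The vector $z$ is the indicator of the foci of the $m^2$ marked blocks of stage $s$, so $\|z\|_2=m$. The matrix is layered with depth $t=a+(s-1)(R+1)$, and its rows are $d$-sparse.

If no input receives more than $\Lambda$ wires, then $\|G\|_2\le\gamma$, because the columns of a wire layer have disjoint supports. Given $\omega$, the number of wires at an input is a sum of independent indicators with mean at most $2$. It reaches $\Lambda$ with probability at most $2^\Lambda/\Lambda!$. So the norm bound fails with probability smaller than any inverse power of $m$.

Let $X=x_i/(\gamma^t\|z\|_2)$. A walk through a passive wire contributes zero to $\mathbb EX$, because of its uniform sign. Each of the $M/m$ marked blocks of stage 1 starts one chain of active wires. In each later stage, this chain gains a factor $|U_{uf}|$, with $u$ and $f$ uniform and independent of each other and of the other stages. By Lemma 6.5 and $d^a<d\,m^{s+3}$,
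$$\mathbb EX\ \ge\ \frac1m\cdot\frac Mm\cdot d^{-a/2}\Big(\frac{c}{\sqrt{m\Lambda}}\Big)^{s-1}\ \ge\ \frac{1}{m\sqrt d}\Big(\frac c{\sqrt\Lambda}\Big)^{s-1}=:3\beta .$$

Here $\beta=m^{-1-o(1)}$. We always have $|X|\le m^{O(1)}$, and $|X|\le1$ when $\|G\|_2\le\gamma$. So for large $R$, with probability at least $\beta$, both $\|G\|_2\le\gamma$ and $X\ge\beta$ hold. In that case the triple is an $\epsilon_R$-visible instance, where
$$\epsilon_R=\tfrac12(1-\gamma)\gamma^t\beta=m^{-(2s+2)/\alpha-1+o(1)}. \tag{4}$$

### 9.3 The Marked Blocks Stay Hidden

Only the wires of $(G,0,i)$ are random. We strengthen the oracle so that a query anywhere in a block *opens* it, revealing all wires that leave it. Fix a deterministic procedure that opens at most $q$ distinct blocks. Its *view* consists of the opened blocks and their wires. Let $J=2s+8$, and call a view *sparse* if no block receives more than $J$ revealed wires.

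**Lemma 9.1.** *Let $K=2\cdot5^{J^s}$ and let $R$ be large. Given a sparse view, an unopened block $B$ of stage $j$ is marked with probability at most $Km^{-j}$.*

*Proof.* Each outcome of a passive wire has probability $1/(2Mm)$. Each possible outcome of an active wire leaving stage $l$ has probability $m^{l+1}/(Mm)$. The posterior probability of $\omega$ is therefore proportional to a product $W(\omega)$ over the revealed wires that are active under $\omega$. Such a wire leaving stage $l$ contributes $2m^{l+1}$ if it ends in a marked block with the prescribed sign, and $0$ otherwise.

A *chain* is a sequence of revealed wires, each leaving the block in which the previous one ends. By sparsity, at most $J+\dots+J^{s-1}\le J^s$ wires lie on chains ending in $B$. For a subset $F$ of these wires, let $\Omega_F$ be the set of states such that $W(\omega)>0$, $B$ is marked, and $F$ is exactly the set of wires lying on fully active chains ending in $B$.

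Suppose $\Omega_F\neq\emptyset$. Let $\mathcal C$ be the set of blocks that the wires of $F$ leave, and write $l(A)$ for the stage of a block $A$. A block has at most one active wire, so $|\mathcal C|=|F|$. Given $\omega\in\Omega_F$, form a state $\omega'$ in two steps:

1. Move the marks of the blocks in $\mathcal C\cup\{B\}$ to distinct unopened blocks of the same stages that are unmarked under $\omega$.
2. Give each block in $\mathcal C$ an arbitrary focus.

For large $R$, there are at least $(M/2)^{|F|+1}m^{|F|}$ ways to do this.

The wires of $F$ become passive, and no revealed wire becomes active. Consider any other revealed wire that is active under $\omega$. It does not leave $B$, which is unopened, or a block of $\mathcal C$, whose active wire is in $F$. It does not end in $\mathcal C\cup\{B\}$, since it would then belong to $F$. Its factor is thus unchanged, and
$$W(\omega')=W(\omega)\prod_{A\in\mathcal C}\big(2m^{l(A)+1}\big)^{-1}.$$

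Conversely, given $F$ and $\omega'$, we recover $\omega$ and all the choices by naming the block that received each mark. The old foci can be read from $F$. This leaves at most $Mm^{-j}\prod_{A\in\mathcal C}Mm^{-l(A)}$ possibilities. Counting in both directions gives
$$\Big(\frac M2\Big)^{|F|+1}\prod_{A\in\mathcal C}\frac{m}{2m^{l(A)+1}}\ \sum_{\omega\in\Omega_F}W(\omega)\ \le\ M^{|F|+1}m^{-j}\prod_{A\in\mathcal C}m^{-l(A)}\ \sum_{\omega'}W(\omega').$$
Hence $\Omega_F$ has posterior probability at most $2\cdot4^{|F|}m^{-j}$. Summing over $F$ proves the lemma. ∎

Stop the procedure as soon as its view is not sparse. Let $n_j$ be the number of marked blocks of stage $j$ that the stopped procedure opens. By Lemma 9.1, $\mathbb En_j\le Kqm^{-j}$. By Markov's inequality, except with probability $sK/m^2$,
$$n_j<m^{s-j}\quad\text{for all }j\le s. \tag{5}$$

Given $\omega$, the blocks reached by successively revealed active wires from stage $j$ can be read from a list of independent uniform draws among the $m^{s+1-j}$ marked blocks of stage $j+1$. For passive wires, we use a list of draws among all $M$ blocks. Consider the first $m^{s-j}$ active draws and the first $qm$ passive draws.

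In each list, the number of draws is at most $1/m$ times the number of targets. So a given block appears at least $s+5$ times with probability at most $m^{-s-5}$. By a union bound, except with probability $2s/m^3$, no block appears that often in any list.

If this event and (5) both hold, every block receives at most $2(s+4)=J$ revealed wires. The procedure is then never stopped early, and $n_s=0$. So the original procedure meets the support of $z$ with probability $O(m^{-2})$, which is less than $\beta/3$ for large $R$.

By (A), $Q_{\rm row}(\epsilon_R)>m^{s-2}$. By (4) and (B),
$$\liminf_{\epsilon\to0}\frac{\ln Q_{\rm row}(\epsilon)}{\ln(1/\epsilon)}\ \ge\ \frac{s-2}{(2s+2)/\alpha+1}.$$
Letting $s\to\infty$ proves Theorem 6.3. ∎

## 10 Proof of Theorem 6.4

### 10.1 The Instance

Use $3s$ stages of $M=m^{2s}$ blocks, and put $N=m^{2s-1}$. Every wire now has weight $\pm\gamma$ and joins an output $o$ to an input with the same number $o$, called its *color*. The wires of each color form a perfect matching between consecutive stages. So $\|G\|_2=\gamma$, the rows and columns are $d$-sparse, and the depth is $t=3s(R+1)-1$.

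Some blocks are *core* blocks, indexed by words over $[m]$:

- On the left, stage $j\le2s$ has one core block for each word of length $j-1$. For $j<2s$, a wire of color $o$ leads from block $w$ to block $wo$.
- On the right, stage $2s+l$, for $1\le l\le s$, has one core block for each word of length $2s-l$. For $l<s$, a wire of color $o$ leads from block $wo$ to block $w$.

These *fixed* wires form a forest on the blocks, whose trees have diameter less than $4s$. All other wires are *random*. For each color, the $N$ core blocks of stage $2s$ are matched uniformly with the $N$ core blocks of stage $2s+1$. The remaining outputs and inputs of each color between consecutive stages are also matched uniformly. These matchings are independent, and each has size at least $N$.

The *stem* $g$ of a core block is the last letter of its word, or $1$ for the empty word. Let $i$ be input $1$ of the core block of stage 1.

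Give every block $B$ an independent uniform sign $\chi_B$. Output $o$ of a left core block gets the sign $\chi_B\operatorname{sgn}U_{go}$, and input $o$ of a right core block gets $\chi_B\operatorname{sgn}U_{og}$. All other inputs and outputs get $\chi_B$. The sign of a wire is the product of the signs at its ends.

Let $z$ equal $\chi_B$ at output $g$ of each core block $B$ of stage $3s$, and zero elsewhere. Then $\|z\|_2=m^{s/2}$. Finally, name the blocks of each stage by an independent uniform permutation. The algorithm addresses a coordinate by its stage, the name of its block, and its position in the block.

A walk from $i$ to the support of $z$ uses only core blocks. It enters each left block at its stem and leaves each right block at its stem. The signs $\chi_B$ cancel except for that of the first block, and the remaining signs replace entries of $U$ by their absolute values.

Consider the middle wire of color $o$ from the left word $w_1\cdots w_{2s-1}$ to the right word $w'_1\cdots w'_{2s-1}$. Its contribution to $|x_i|/\gamma^t$ is the product of the entries of $|U|$ along the sequence
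$$1,\ w_1,\dots,w_{2s-1},\ o,\ w'_{2s-1},\dots,w'_s .$$
The right word is uniform, so by Lemma 6.5,
$$\mathbb E|x_i|/\gamma^t=m^{-s}\,e_1^\top|U|^{3s}\mathbf 1\ \ge\ c^{3s}m^{s/2}.$$
The ratio $|x_i|/(\gamma^t\|z\|_2)$ lies in $[0,1]$, so it is at least $\beta=c^{3s}/2$ with probability at least $\beta$. The instance is then $\epsilon_R$-visible for
$$\epsilon_R=\tfrac12(1-\gamma)\gamma^t\beta=m^{-3s/\alpha+o(1)}.$$

### 10.2 The Exploration Looks Like a Forest

Opening a block now reveals all wires entering or leaving it. Fix a deterministic procedure that opens at most $q=m^{s-3}$ blocks.

We first run it in an *ideal experiment*. The name of the starting block is uniform. Each newly revealed wire has a uniform sign and leads to a uniform name, in the appropriate stage, that has not appeared before. An ideal transcript $\pi$ describes a forest on $\nu\le1+q(2m+1)\le4m^{s-2}$ names. Its roots are the starting name and the *free* names, which the procedure opened before they appeared in any answer.

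Fix $\pi$ and define a random map $\psi$ from its names to blocks. Send the starting name to the core block of stage 1. Send each free name to an independent uniform block of its stage. Extend $\psi$ by following the wires with the recorded directions and colors. Call the map *good* if it is injective and avoids the $m^s$ core blocks of stage $3s$.

**Lemma 10.1.** *Uniformly in $\pi$, the map $\psi$ is good with probability $1-O(1/m)$.*

*Proof.* Reveal $\psi$ in pieces, placing parents before children. A piece begins at a root or at a name reached through a random wire, and extends as far as fixed wires allow. The edges at a name differ in direction or color, and the fixed wires form a forest. So $\psi$ is injective on each piece. We place the piece of the starting name first, and it stays in the left core.

Suppose the map is good so far and the next piece begins at $y$. If $y$ is not a root, injectivity implies that the random wire leading to $y$ has not been revealed. So in every case, $\psi(y)$ is conditionally uniform on at least $N-\nu\ge N/2$ blocks.

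Let $y'$ be $y$ or one of its descendants, and let $B$ be a block. At most one value of $\psi(y)$ puts $y'$ in this piece with image $B$, since we can retrace the recorded colors from $B$ along fixed wires. That event therefore has probability at most $2/N$.

At most $\nu+m^s$ blocks $B$ are forbidden. Also, $y'$ can share a piece only with ancestors at distance less than $4s$, so there are at most $4s\nu$ relevant pairs $(y,y')$ in total. The failure probability is at most $8s\nu(\nu+m^s)/N=O(1/m)$. ∎

We now compare the ideal and real experiments. Let $\pi$ have $e$ edges, $r$ free names, and $\nu_j$ names in stage $j$. Put $P=\prod_jM(M-1)\cdots(M-\nu_j+1)$. The ideal probability of $\pi$ is at most $2^{-e}M^r/P$.

Let $\phi$ be a good value of $\psi$. In the real instance, the naming agrees with $\phi$ with probability $1/P$. Independently, the matchings contain the required wires with probability $M^r\,\mathbb P(\psi=\phi)$. The signs then agree with $\pi$ with probability $2^{-e}$, because the products $\chi_B\chi_{B'}$ along a forest are independent and uniform.

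When all three agree, the real transcript is $\pi$ and the support of $z$ is not queried. These events are disjoint for different pairs $(\pi,\phi)$. Their total probability is
$$\sum_\pi\frac{2^{-e}M^r}{P}\,\mathbb P(\psi\text{ is good})\ \ge\ 1-O(1/m).$$

By (A), $Q_{\rm two}(\epsilon_R)>m^{s-3}$ for large $R$. By (B), the exponent is at least $\alpha(s-3)/(3s)$. Letting $s\to\infty$ proves Theorem 6.4. ∎

## 11 Proof of Lemma 6.5

Let $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $Z=\operatorname{diag}(1,-1)$. For $a\in[d]$, put $\Gamma_a=Z^{\otimes(a-1)}\otimes S\otimes I_2^{\otimes(d-a)}$. These are symmetric signed permutation matrices with disjoint supports. They anticommute pairwise and square to the identity.

Choose $r$ with $2d^R\le2^r<4d^R$, and let $m=2^{d+r}$. For $v\in\mathbb F_2^r$, let $P_v$ be the permutation matrix of translation by $v$. Given vectors $v(k,a)\in\mathbb F_2^r$, define
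$$V_k=d^{-1/2}\sum_{a=1}^d\Gamma_a\otimes P_{v(k,a)} .$$
The $P_v$ are commuting symmetric involutions, so $V_k$ is symmetric and the cross terms in $V_k^2$ cancel. Thus $V_k$ is orthogonal, with exactly $d$ nonzeros in each row and column.

The product $U$ is $d^{-R/2}$ times a sum of $d^R$ signed permutation matrices, one for each sequence $(a_1,\dots,a_R)$. The second tensor factor of such a term is translation by $\sum_kv(k,a_k)$. If the vectors $v(k,a)$ are independent and uniform, two distinct sequences give the same translation with probability $2^{-r}$. Hence, for some choice of these vectors, at least half of the sequences have a translation shared with no other sequence.

Each such sequence places an entry of absolute value $d^{-R/2}$ in every row, at a position that no other term touches. Every row of $U$ therefore has 1-norm at least $d^{R/2}/2\ge c\sqrt m$. ∎
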